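# Convex Relaxations of ReLU Neural Networks Saturate at Width $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian relaxation trains a two-layer ReLU network by sampling $P$ hyperplane arrangement patterns and solving a convex program over them. We ask how many of these patterns the trained network uses. For $n$ Gaussian inputs in dimension proportional to $n$, random labels and small constant weight decay, the answer is $\min\{P,\sqrt n\}$ up to logarithmic factors, for every polynomial $P$. Below the threshold, every sampled pattern is used and the objective approaches a plateau at the rate $1/P$. Above it, the objective is constant up to a relative error $O(\log^2 n/\sqrt n)$. Our upper bound of $O(\sqrt{n\log P})$ neurons holds for arbitrary normalized inputs, signals and patterns when the labels carry Gaussian noise. It improves quadratically on Carathéodory's bound.

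## 1 Introduction

Weight decay makes neural networks sparse. For two-layer ReLU networks this is visible in the convex reformulation of Pilanci and Ergen (2020), a cone-constrained group lasso with two groups for each hyperplane arrangement pattern of the data. Each nonzero group is a neuron. Since the patterns are exponentially many, one solves the program in practice over $P$ patterns generated by Gaussian vectors.

Kim and Pilanci (2024) proved that on Gaussian data with $n\asymp d$, this *Gaussian relaxation* is within a factor $O(\sqrt{\log n})$ of the global optimum. Once $P$ is large enough for their bound to apply, the bound does not change with $P$. Their first figure shows the objective falling quickly and then flattening. This leaves open what the relaxation does with the additional patterns:

*How many of the sampled patterns does the solution use, and when does sampling more of them stop helping?*

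Parameter counting suggests that about $n/d$ neurons should be enough, while Carathéodory's theorem allows $n$. We find that the answer lies on a third scale.

- With noisy labels, a relaxation over any $P$ patterns has an optimal solution with $O(\sqrt{n\log P})$ neurons.
- With Gaussian inputs and random labels, the exponent $1/2$ is exact at every aspect ratio $n/d\ge1$. Every optimal solution uses either all the sampled patterns or $\Omega(\sqrt n/\log^2 n)$ of them.
- The optimal value has its transition at the same place. Its relative distance from the plateau is of order $1/P$ below the threshold and $O(\log^2 n/\sqrt n)$ above it.

Section 2 states the results. Section 3 develops the upper bound, Section 4 develops the lower bound, and Section 5 concludes. Proofs are in the appendices.

### 1.1 Prior and Related Work

**Width of optimal networks:** Representer theorems give optimal networks with at most $n$ neurons. Mishkin and Pilanci (2023) prune any solution of the convex program to a minimal one, and Kim, Mishkin and Pilanci (2025) relate the sizes of such solutions to the connectivity of the optimal set. De Dios and Bruna (2020) and Del Grande, Brune and Carioni (2026) bound the support of infinite-width minimizers by counting regions of the arrangement. For the subsampled program we know of no earlier upper bound below $\min\{2P,n\}$, and of no lower bound that grows like a power of $n$.

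**Sampling arrangement patterns:** Bai, Gautam and Sojoudi (2023) show, for arbitrary data, that one more pattern is unlikely to lower the objective once $P\gg n$. This is a scenario bound in the sense of Calafiore and Campi (2005). For noisy labels we replace $n$ by $\sqrt{n\log P}$ and show that the exponent is optimal. The unconstrained version of the program is due to Mishkin, Sahiner and Pilanci (2022).

**Degrees of freedom:** The divergence of the fitted vector was computed by Zou, Hastie and Tibshirani (2007) for the lasso, by Vaiter et al. (2017) for group penalties, and by Poon and Peyré (2019) for continuous dictionaries. Proposition 3.1 rearranges a formula of this kind. Bellec and Zhang (2021) use the fluctuations of Stein's identity to study the size of the lasso's support. The quantity in Section 3.3 is close to the search degrees of freedom of Tibshirani (2015).

**Probabilistic tools:** We use a leave-one-out argument in the style of El Karoui et al. (2013). We also split an isotropic part off a Gaussian vector to make its signs conditionally independent, as in Barber and Kolar (2018).

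## 2 Main Results

### 2.1 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, let $y\in\mathbb R^n$, and let $\beta>0$. A vector $g\ne0$ generates a pattern and a cone,
$$D_g=\mathrm{diag}(\mathbb 1[Xg\ge0]),\qquad \mathcal K_g=\{u:(2D_g-I)Xu\ge0\}.$$
It contributes two *blocks*, $(D_gX,\mathcal K_g)$ and $(-D_gX,\mathcal K_g)$. Given $g_1,\dots,g_P$, list their blocks as $(A_j,\mathcal K_j)$, $j\le 2P$, and consider
$$p_P=\min_{w_j\in\mathcal K_j}\ \frac12\Big\|y-\sum_jA_jw_j\Big\|^2+\beta\sum_j\|w_j\|.\tag{1}$$
A feasible point is a ReLU network with one *neuron* for each nonzero $w_j$, and the objective is its training loss with weight decay. It *uses* $g_l$ if one of the two blocks of $g_l$ is nonzero.

**Gaussian relaxation:** This is (1) with $g_l\sim\mathcal N(0,I_d)$ drawn independently of each other and of the data. The *unconstrained problem* is (1) with each $\mathcal K_j$ replaced by $\mathbb R^d$.

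**Minimal solutions:** An optimal solution is *minimal* if the vectors $A_jw_j$ of its neurons are linearly independent. Any optimal solution can be pruned to a minimal one by linear algebra (Section 2.3).

**Assumptions on training data:** The lower bounds use two assumptions. The first is that of Kim and Pilanci (2024).

(A1) The entries of $X$ are i.i.d. $\mathcal N(0,1)$, and $n/d=c\ge1$ is fixed.

(A2) The labels $y\sim\mathcal N(0,I_n)$ are independent of $X$, and $\beta=\ell n$ for a fixed $\ell\in(0,\ell_0]$. Here $\ell_0>0$ depends only on $c$.

The scaling $\beta=\ell n$ is constant weight decay for the averaged loss. Some upper bound on $\ell$ is needed, since the zero network is optimal when $\beta\ge\|X\|\|y\|$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

### 2.2 Overview of Theoretical Results

The upper bound needs neither assumption.

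**Theorem 2.1.** *Let $B\ge1$. Fix $X$, $y_0$, $\beta$ and any $P$ patterns, with $\|X\|\le B\sqrt n$, $\|y_0\|\le B\sqrt n$ and $\beta\ge n/B$. Let $y=y_0+\xi$ with $\xi\sim\mathcal N(0,I_n)$. With probability at least $1-\delta$, every minimal solution of (1) has at most*
$$C_B\sqrt{n\log(2P/\delta)}$$
*neurons, where $C_B$ depends only on $B$. The same holds for the unconstrained problem.*

Our main result is the matching lower bound. From now on $r\ge2$ is fixed, $n$ is large, and $C$ denotes constants depending only on $c,\ell,r$.

**Theorem 2.2.** *Assume (A1) and (A2), and let $P\le n^r$. With overwhelming probability, every optimal solution of the Gaussian relaxation uses at least*
$$\min\Big\{P,\ \frac{\sqrt n}{C\log^2n}\Big\}$$
*of the sampled patterns.*

The optimal value changes its behavior at the same scale.

**Theorem 2.3.** *Assume (A1) and (A2). For $1\le P\le n^r$ and $\sqrt n\le P'\le n^r$, the Gaussian relaxation satisfies*
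$$\frac1{CP}-\frac{C\log^2n}{\sqrt n}\ \le\ \frac{\mathbb E\,p_P}{\mathbb E\,p_{P'}}-1\ \le\ \frac CP+\frac{C\log^2n}{\sqrt n}.$$

For fixed $\varepsilon$, then, $O(1/\varepsilon)$ patterns come within a factor $1+\varepsilon$ of any polynomial number of patterns.

**Corollary 2.4.** *Assume (A1) and (A2). One more Gaussian pattern strictly lowers $p_P$ with probability at most $C\sqrt{n\log 2P}/P$. If $P\le\sqrt n/(C\log^2n)$, it does so with overwhelming probability.*

There are at most $2^n$ patterns. The last result therefore shows that the power of $\log P$ in Theorem 2.1 cannot be lowered for the unconstrained problem.

**Theorem 2.5.** *Assume (A1) and (A2). With probability $1-o(1)$, every optimal solution of the unconstrained problem over all patterns has at least $n/C$ neurons.*

### 2.3 Notations for Proof

We write $\Pi$ for Euclidean projections, $\odot$ for the entrywise product, and $X_I$ for the rows of $X$ indexed by $I$. For a block $j$ and $\nu\in\mathbb R^n$, put
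$$u_j(\nu)=\frac1\beta\Pi_{\mathcal K_j}(A_j^T\nu),\qquad q_j(\nu)=\frac\beta2\|u_j(\nu)\|^2,\qquad \phi_j(\nu)=A_ju_j(\nu).$$
The function $q_j$ is convex. Its gradient is $\phi_j$, which is $(\|X\|^2/\beta)$-Lipschitz, and $\nu^T\phi_j(\nu)=2q_j(\nu)$.

The dual of (1) maximizes $G(\nu)=\nu^Ty-\frac12\|\nu\|^2$ subject to $q_j(\nu)\le\beta/2$ for all $j$. Its solution, the *residual* $\lambda$, is the projection of $y$ onto a symmetric convex set. Thus $\lambda$ is an odd, monotone, 1-Lipschitz function of $y$, and it is the gradient of $p_P$. Its Jacobian $J$ is almost everywhere symmetric, with $0\preceq J\preceq I$.

An optimal solution with *weights* $a_j=\|w_j\|$ satisfies
$$w_j=a_ju_j(\lambda),\qquad \hat y:=y-\lambda=\sum_ja_j\phi_j(\lambda),\qquad \sum_ja_j\le\frac{\|y\|^2}{2\beta},$$
and $q_j(\lambda)=\beta/2$ whenever $a_j>0$. Weak duality gives, for every $\nu\in\mathbb R^n$,
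$$p_P\ \ge\ G(\nu)-\sum_ja_j\big(q_j(\nu)-\beta/2\big).\tag{2}$$

Since $\lambda^T\phi_j=\beta$ for every neuron, the coefficients of any linear relation among these $\phi_j$ sum to zero. Moving the weights along such a relation until one vanishes preserves optimality. This is the pruning step.

The *excess* $e_g(\nu)$ is the larger value of $q_j(\nu)-\beta/2$ over the two blocks of $g$. Finally, set
$$s(g)=\mathrm{sign}(Xg),\qquad L=(\log n)^{2/3},\qquad \Delta=L^3\sqrt n=\sqrt n\log^2n.$$
Under (A1) and (A2), w.o.p. $\|X\|\le3\sqrt n$ and $\|y\|\le2\sqrt n$, so that $\sum_ja_j\le C$. We use these bounds without comment.

### 2.4 Overall Proof Strategy

Two effects compete. A network supported on $k$ patterns pays at least order $n/k$ for its lack of averaging (Proposition 4.6). In exchange it can keep only the best patterns, but random cones differ in quality by at most about $\sqrt n$ (Theorem 4.4). So discarding patterns cannot pay until $k$ is about $\sqrt n$.

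The main difficulty is Theorem 4.4, because $\mathcal K_g$ depends discontinuously on $g$ and $\lambda$ depends on $X$. The upper bound has a separate and shorter proof, through an exact formula for the number of neurons.

## 3 Guarantees for the Number of Neurons

For a Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ of the noise $\xi$, let $\mathcal S(F)=\xi^TF-\operatorname{div}F$. Stein's identity says that $\mathcal S(F)$ has mean zero. Proofs for this section are in Appendix B.

### 3.1 An Exact Formula

We regard $\hat y$ and $\phi_j=\phi_j(\lambda)$ as functions of $\xi$. Each $\phi_j$ is defined and Lipschitz everywhere, whether or not block $j$ is a neuron.

**Proposition 3.1.** *For almost every $y$, a minimal solution with $m$ neurons and weights $a_j$ satisfies*
$$m=\sum_ja_j\,\mathcal S(\phi_j)-\mathcal S(\hat y).$$

### 3.2 Concentration

The formula expresses $m$ through $2P+1$ centered variables, with coefficients of bounded sum. Each variable fluctuates on the scale $\sqrt n$.

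**Proposition 3.2.** *Let $F$ be $\Lambda$-Lipschitz and $0<\tau\le1/(2\Lambda)$. With probability at least $1-e^{-t}$,*
$$\mathcal S(F)\le\tau\big(\tfrac12\|F\|^2+n\Lambda^2\big)+t/\tau.$$

### 3.3 The Unconstrained Problem With All Patterns

Without cones, $\phi_j(\nu)=M_j\nu$ with $M_j=A_jA_j^T/\beta$, and (1) is a multiple kernel learning problem (Bach, 2008). For $a\ge0$ define
$$R_a=\Big(I+\sum_ja_jM_j\Big)^{-1},\qquad Q_a(y)=\frac12y^TR_ay+\frac\beta2\sum_ja_j.$$
This $Q_a(y)$ is the maximum over $\nu$ of the right side of (2). Hence $p_P=\min_{a\ge0}Q_a(y)$, and optimal weights attain the minimum with $\lambda=R_ay$.

Let $\bar Q(a)=\mathbb E_yQ_a(y)$. We will see that the number of neurons is essentially at least the gain from choosing $a$ after seeing the labels. That gain is linear in $n$.

**Proposition 3.3.** *Assume (A1) and (A2), and use all patterns. With overwhelming probability over $X$, $\min_a\bar Q(a)-\mathbb E_y\,p_P\ge n/C$.*

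## 4 Lower Bound for the Constrained Problem

We assume (A1) and (A2) throughout. In Sections 4.1 and 4.2, $\lambda$ is the residual for fixed nonzero vectors $g_1,\dots,g_P$ with $P\le n^r$, and $g,g'$ are fresh Gaussian vectors. All bounds are uniform in $g_1,\dots,g_P$. Proofs are in Appendix C.

### 4.1 Room Inside the Cones

A neuron close to an extreme ray of its cone could not cheaply adapt to a new data point. Random labels rule this out.

**Proposition 4.1.** *There are constants $\varepsilon,\eta>0$ such that w.o.p. every block with $\|u_j(\lambda)\|=1$ satisfies*
$$\#\{i:|x_i^Tu_j(\lambda)|\le\eta\}\le(1-\varepsilon)d.$$
*The same holds for the problem with one data point deleted.*

As a consequence, no data point has much influence.

**Proposition 4.2.** *With overwhelming probability, $\|\lambda\|_\infty\le CL$, and $\|Xu(\lambda)\|_\infty\le CL$ for both blocks of $g$.*

### 4.2 Random Cones Are Almost Equally Good

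The covariance of $Xg$ is singular when $n>d$. Its signs nevertheless concentrate almost as well as independent ones.

**Proposition 4.3.** *Let $F:\mathbb R^n\to\mathbb R$ be concave and 1-Lipschitz, with $(X,F)$ independent of $g$. There is a number $M=M(X,F)$ such that w.o.p. $|F(s(g))-M|\le CL^2$. If $F$ is linear, one can take $M=0$.*

On typical sign vectors, the quality $q$ of a cone agrees with a concave Lipschitz function. This gives the key estimate.

**Theorem 4.4.** *With overwhelming probability, $|e_g(\lambda)-e_{g'}(\lambda)|\le C\Delta$.*

### 4.3 The Cost of Using Few Patterns

Now let $g_1,\dots,g_P$ be Gaussian.

**Proposition 4.5.** *If $\ell_0$ is small enough, then w.o.p. every optimal solution has $\sum_ja_j\ge\ell/9$.*

We compare with a *reference problem* on the same data, generated by $n+1$ further Gaussian vectors. Let $p_{\rm ref}$ be its value.

**Proposition 4.6.** *With overwhelming probability, if an optimal solution uses $k$ patterns, then*
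$$p_P\ge p_{\rm ref}+\frac{n}{Ck}-C\Delta.$$

### 4.4 Proof of the Main Results

If a solution omits a pattern, that pattern has no positive excess. By Theorem 4.4, no reference pattern then has excess above $C\Delta$. Hence $p_P\le p_{\rm ref}+C\Delta$, and Proposition 4.6 forces $k\ge n/(C\Delta)$. Appendix D gives the details and proves the other theorems.

## 5 Conclusion

The Gaussian relaxation has a critical width of its own, equal to $\sqrt n$ up to logarithmic factors. Below it, the group penalty discards no pattern. Above it, polynomially many further samples barely change the objective or enlarge the network.

Three gaps remain. The upper and lower bounds differ by a factor $\log^{5/2}n$. The lower bound is proved only for random labels, because Proposition 4.1 uses their symmetry. Our constants depend on $\beta/n$, so minimum-norm interpolation is not covered.

## A Useful Lemmas

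**Lemma A.1** (see Ledoux, 2001; Pisier, 1989). *Let $Y$ be a standard Gaussian vector.*

1. *(Isoperimetry) If $\mathbb P(Y\in E)\ge1/2$, then $\mathbb P(\operatorname{dist}(Y,E)>t)\le e^{-t^2/2}$. A 1-Lipschitz function of $Y$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.*
2. *(Poincaré) For Lipschitz $F$, $\mathbb E\|F(Y)-\mathbb EF(Y)\|^2\le\mathbb E\|\nabla F(Y)\|_F^2$.*
3. *(Talagrand) A concave 1-Lipschitz function of independent $[-1,1]$-valued variables deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$.*
4. *(Urysohn) If a convex body $T$ has the volume of a ball of radius $\rho$, then $\mathbb E\max_{v\in T}Y^Tv\ge\rho\,\mathbb E\|Y\|$.*

Put $\theta=1/(16c)$. Call $g$ *spread* if $\|g\|\le2\sqrt d$ and at most $d/4$ indices satisfy $|x_i^Tg|\le\theta\sqrt d$.

**Lemma A.2.** *Assume (A1) and fix $\varepsilon\in(0,1/2]$. There is $\kappa_\varepsilon>0$ such that w.o.p. $d/2\le\|x_i\|^2\le4d$ for all $i$, and*
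$$X_IX_I^T\succeq\kappa_\varepsilon^2\,d\,I\qquad\text{whenever }|I|\le(1-\varepsilon)d.$$
*An independent standard Gaussian vector is spread w.o.p.*

*Proof.* A $k\times d$ Gaussian matrix with $d\ge k+4$ has smallest singular value below $(d-k+1)/(et\sqrt d)$ with probability at most $t^{-(d-k+1)}$ (Halko et al., 2011, Proposition 10.4). Take $k=\lfloor(1-\varepsilon)d\rfloor$ and $t=4^{c/\varepsilon}$, and sum over at most $2^n$ sets. The other claims are chi-square and binomial tail bounds. ∎

**Lemma A.3.** *Let $\xi$ be standard Gaussian, and let $F$ be Lipschitz with $\xi\mapsto\xi+F(\xi)$ injective. With probability at least $1-e^{-t}$,*
$$\log|\det(I+\nabla F)|\le\xi^TF+\tfrac12\|F\|^2+t.$$

*Proof.* Changing variables gives $\mathbb E\big[|\det(I+\nabla F)|\,e^{-\xi^TF-\|F\|^2/2}\big]\le1$. Apply Markov's inequality. ∎

## B Proofs in Section 3

**Proof of Proposition 3.1.** Fix a set $S$ of $m$ blocks, and let $U$ be the set of $y$ that admit a minimal solution with support $S$. Let $\Phi$ have columns $\phi_j$, $j\in S$. On $U$ the weights are determined by $\hat y=\Phi a$.

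The set $U$ and the maps $a,\lambda,\phi_j$ are semialgebraic. So outside a null set, each point of $U$ is an interior point near which these maps are $C^1$ (Bochnak et al., 1998). At such a point,
$$I-J=\nabla\hat y=\Phi\,\nabla a+\sum_ja_j\nabla\phi_j.\tag{3}$$
Differentiating $q_j(\lambda)=\beta/2$ for $j\in S$ gives $J\Phi=0$. Since $\phi_j$ is a Lipschitz function of $\lambda$, also $(\nabla\phi_j)\Phi=0$.

Multiplying (3) by $\Phi$ on the right now gives $\Phi=\Phi(\nabla a)\Phi$. The columns of $\Phi$ are independent, so $(\nabla a)\Phi=I_m$. The trace of (3) is therefore
$$\operatorname{div}\hat y=m+\sum_ja_j\operatorname{div}\phi_j.$$
Subtract this from $\xi^T\hat y=\sum_ja_j\xi^T\phi_j$. There are finitely many sets $S$, so the formula holds almost everywhere for all of them. ∎

**Proof of Proposition 3.2.** The map $\xi\mapsto\xi-\tau F$ is injective. The complex eigenvalues $z$ of $\tau\nabla F$ satisfy $|z|\le\tau\Lambda\le1/2$, and hence $\log|1-z|\ge-\operatorname{Re}z-|z|^2$. So
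$$\log|\det(I-\tau\nabla F)|\ge-\tau\operatorname{div}F-n\tau^2\Lambda^2.$$
Apply Lemma A.3 to $-\tau F$ and divide by $\tau$. ∎

**Proof of Proposition 3.3.** Let $b\ge0$ minimize $\bar Q(a)=\frac12\operatorname{tr}R_a+\frac\beta2\sum_ja_j$. Comparing with $a=0$ gives $\sum_jb_j\le n/\beta$, so $I/C\preceq R_b\preceq I$. Put $\nu=R_by$.

Some pattern has at least $n/2$ ones, and it has $\operatorname{tr}M_j\ge nd/(4\beta)>\beta$ if $\ell_0^2<1/(4c)$. Thus $b\ne0$. Fix $j$ with $b_j>0$, and let $D$ be its pattern. Stationarity gives $\operatorname{tr}(R_bM_jR_b)=\beta$, that is, $\mathbb E_yq_j(\nu)=\beta/2$. In particular $\operatorname{tr}M_j\ge\beta$, so $D$ has at least $\ell^2n/4$ ones.

Almost surely the rows of $X$ are in general position. The cone of $D$ is then pointed, and an extreme ray lies on exactly $d-1$ hyperplanes, indexed by a set $Z$. Perturbing this ray realizes every pattern that agrees with $D$ outside $Z$. By convexity of $D\mapsto\|X^TD\nu\|^2$,
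$$\max_{j'}q_{j'}(\nu)\ge q_j(\nu)+\sum_{i\in Z}\big((1-2D_{ii})\,\nu_i\gamma_i\big)_+,\qquad\gamma_i=x_i^TX^TD\nu/\beta.$$

The pair $(\nu_i,\gamma_i)$ is centered Gaussian with variances at most $C$, and $\operatorname{Var}\nu_i\ge1/C$. Moreover,
$$\operatorname{Var}(\gamma_i\mid\nu_i)\ge\frac1{C\beta^2}\sum_{l\ne i}D_{ll}(x_i^Tx_l)^2\ge\frac1C.$$
The last step holds because w.o.p., for every $i$, at most $\ell^2n/8$ indices $l$ have $|x_i^Tx_l|\le\sqrt d/C$. So each term of the sum over $Z$ has mean at least $1/C$, and $\mathbb E_y\max_{j'}q_{j'}(\nu)\ge\beta/2+n/C$.

Adding weight $t$ to the maximizing block gives
$$p_P\le Q_b(y)-t\big(\max_{j'}q_{j'}(\nu)-\beta/2\big)+Ct^2\|y\|^2.$$
Take expectations and choose $t$ to be a small constant. ∎

## C Proofs in Section 4

**Proof of Proposition 4.1.** Condition on $X$ with $\|X\|\le3\sqrt n$ and the matrix bounds of Lemma A.2. These properties survive the deletion of a row, and we use no others. Fix a block $(A,\mathcal K)$ and view $u=u(\lambda)$ as a function of $y$. It is $(C/\sqrt n)$-Lipschitz. In this proof $C$ does not depend on $\varepsilon$ or $\eta$.

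*The neuron moves.* If $\mathbb E\|u\|\le1/2$, then $\|u\|<1$ w.o.p. and there is nothing to prove. Otherwise, since $\lambda$ is odd and so has mean zero,
$$\beta/4\le\beta\,\mathbb E\|u\|^2=\mathbb E\,\lambda^TA(u-\mathbb Eu)\le3n\big(\mathbb E\|u-\mathbb Eu\|^2\big)^{1/2}.$$
By the Poincaré inequality,
$$\mathbb E\|\nabla u\|_F^2\ge(\ell/12)^2.\tag{4}$$

*A dichotomy.* Let $N(t)=\#\{i:|x_i^Tu|\le t\}$. Moving $y$ by at most $\eta\sqrt{\varepsilon d}/C$ changes at most $\varepsilon d$ entries of $Xu$ by more than $\eta$. Apply isoperimetry to whichever of the event $\{N(2\eta)\le(1-2\varepsilon)d\}$ and its complement has probability at least $1/2$. In the first case $N(\eta)\le(1-\varepsilon)d$ w.o.p., as claimed. In the second case $N(3\eta)\ge(1-3\varepsilon)d$ w.o.p. We show that this contradicts (4).

*A neuron near many hyperplanes barely moves.* For $Z,T\subset[n]$, let $\Pi_Z^0$ project onto $\ker X_Z$, let $\Pi_T$ project onto the row space of $X_T$, and put $W=A\Pi_Z^0\Pi_T/\beta$. Then $\|W\|^2\le C/n$.

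Let $\rho=n\kappa_\varepsilon/\eta$. The map $y\mapsto y+\rho WW^T\lambda$ is injective. Indeed, if $y,y'$ have the same image, monotonicity gives
$$0\le(y-y')^T(\lambda-\lambda')=-\rho\|W^T(\lambda-\lambda')\|^2,$$
and so $y=y'$. Apply Lemma A.3 with $t=2n$ to all $4^n$ pairs $(Z,T)$. With overwhelming probability, every pair with $\|W^T\lambda\|\le3\eta/\kappa_\varepsilon$ satisfies
$$\log\det(I+\rho W^TJW)\le Cn.$$
The eigenvalues of $W^TJW$ lie in $[0,C/n]$. By concavity of the logarithm, such pairs satisfy
$$\operatorname{tr}(W^TJW)\le\frac{C}{\log(1+\kappa_\varepsilon/\eta)}.\tag{5}$$

Now take $Z=\{i:x_i^Tu=0\}$, and let $T$ consist of $\lceil(1-3\varepsilon)d\rceil$ indices with $|x_i^Tu|\le3\eta$. Then $u=\Pi_Z^0A^T\lambda/\beta$. Hence $W^T\lambda=\Pi_Tu$, which has norm at most $3\eta/\kappa_\varepsilon$ by Lemma A.2.

For almost every $y$ the set $Z$ is locally constant, so $\Pi_T\nabla u=W^TJ$. Since $I-\Pi_T$ has rank at most $3\varepsilon d$ and $J^2\preceq J$,
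$$\|\nabla u\|_F^2\le\operatorname{tr}(W^TJW)+C\varepsilon.$$
Also $\|\nabla u\|_F^2\le C$ always. Choosing first $\varepsilon$ and then $\eta$ small, (5) contradicts (4). A union bound over the blocks finishes the proof. ∎

**Proof of Proposition 4.2.** Fix $i$. Delete the $i$th loss term and the $i$th constraint of every cone, and mark the objects of this reduced problem with primes. Choose an optimal solution $(a_j'u_j')$ that is independent of $(x_i,y_i)$. Extend $\lambda'$ by $\lambda_i'=0$.

For each $j$ with $a_j'>0$, let $\Pi_j$ project onto the orthogonal complement of $\{x_l:l\ne i,\ |x_l^Tu_j'|\le\eta\}$. By Proposition 4.1 its rank is at least $\varepsilon d$. Set
$$v_j=-(x_i^Tu_j')\,\frac{\Pi_jx_i}{\|\Pi_jx_i\|^2}.$$
By independence of $x_i$, w.o.p. $|x_i^Tu_j'|\le L$, $\|\Pi_jx_i\|^2\ge\varepsilon d/2$, and $|x_l^T\Pi_jx_i|\le2L\sqrt d$ for all $l\ne i$. Hence $\|v_j\|\le CL/\sqrt n$ and $|x_l^Tv_j|<\eta$ for $l\ne i$. By construction $x_l^Tv_j=0$ for those $l\ne i$ with $|x_l^Tu_j'|\le\eta$.

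So $\big(a_j'(u_j'+tv_j)\big)_j$ is feasible for the reduced problem when $|t|\le1$. Its objective is smooth in $t$ and minimal at $t=0$, with second derivative at most
$$\|X\|^2\Big(\sum_ja_j'\|v_j\|\Big)^2+2\beta\sum_ja_j'\|v_j\|^2\le CL^2.$$
At $t=1$ every neuron is orthogonal to $x_i$. This point is feasible for the full problem and outputs $0$ at $x_i$. Since $|y_i|\le L$ w.o.p., we get $p_P\le p_P'+CL^2$.

Conversely, a full optimal solution is feasible for the reduced problem. Strong convexity of the loss gives $p_P\ge p_P'+\frac12\|\lambda-\lambda'\|^2$. Therefore $\|\lambda-\lambda'\|\le CL$, and in particular $|\lambda_i|\le CL$.

Let $(A,\mathcal K)$ be a block of $g$, and let $u'=\Pi_{\mathcal K'}(A^T\lambda')/\beta$. This vector is independent of $x_i$ and has norm at most $C$, so $|x_i^Tu'|\le CL$ w.o.p. The cone $\mathcal K$ is $\mathcal K'$ with one more constraint, so either $u(\lambda')=u'$ or $x_i^Tu(\lambda')=0$. Finally $\|u(\lambda)-u(\lambda')\|\le CL/\sqrt n$, which gives $|x_i^Tu(\lambda)|\le CL$. Take a union bound over $i$. ∎

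**Proof of Proposition 4.3.** We use one observation twice. If $\|w-w'\|\le\rho$, then $\mathcal N(w,\rho^2I)$ and $\mathcal N(w',\rho^2I)$ are within total variation distance $1/2$. So if a function lies within $C$ of its median with probability $0.9$ under each law, its two medians differ by at most $2C$.

*Few coordinates.* Let $|I|\le d/2$, fix the signs outside $I$, and let those in $I$ be $\mathrm{sign}(b+X_IY/\sqrt d)$. Here $b$ is arbitrary and $Y$ is standard Gaussian. By Lemma A.2, $X_IY/\sqrt d$ has the law of $\kappa_{1/2}Y'+\Sigma Y''$, where $Y',Y''$ are independent standard Gaussian vectors and $\|\Sigma\|\le C$.

Given $Y''$, the signs are independent, and Talagrand's inequality applies to $F$ around its conditional median $M_1(Y'')$. Applying the observation along a segment gives $|M_1(w)-M_1(w')|\le C(1+\|w-w'\|)$. By isoperimetry in $Y''$, the function $F$ deviates from its median by more than $t$ with probability at most $Ce^{-t^2/C}$.

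*All coordinates.* Signs are unchanged by scaling, so we may take $g=g_0+\rho Y$, with $g_0,Y$ independent standard Gaussian vectors and $\rho=\theta/(4L)$. Let $M_2(w)$ be a median of $F(s(w+\rho Y))$.

Suppose $w$ is within distance $L$ of a spread vector. Then $I=\{i:|x_i^Tw|\le\theta\sqrt d/2\}$ has at most $d/4+CL^2\le d/2$ elements. Outside $I$, the signs $s(w+\rho Y)$ and $s(w)$ agree except with probability $2ne^{-L^2/2}$. By the first part, $F(s(w+\rho Y))$ is within $C$ of $M_2(w)$ with probability $0.9$, and within $CL$ w.o.p.

The observation now shows that $M_2$ varies by at most $CL/\rho\le CL^2$ on the ball of radius $L$ around a spread vector. Let $M$ be a median of $M_2(g_0)$. With overwhelming probability, $g_0$ is spread and lies within distance $L$ of both $\{M_2\le M\}$ and $\{M_2\ge M\}$. Then $|M_2(g_0)-M|\le CL^2$, which proves the claim.

For linear $F$, apply the claim to $g$ and $-g$ and subtract. ∎

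**Proof of Theorem 4.4.** We treat the blocks $D_gX$. The other blocks are handled by replacing $\lambda$ with $-\lambda$. Write $u(s)$ and $q(s)$ for the values of $u(\lambda)$ and $q(\lambda)$ at the cone with sign vector $s$, and let $D$ be its pattern.

*Multipliers.* Projection onto the cone gives a vector $\mu=\mu(s)\ge0$ with
$$\beta u(s)-X^TD\lambda=X^T(s\odot\mu),\qquad\|X^T(s\odot\mu)\|\le\|X^TD\lambda\|\le6n.\tag{6}$$
We claim that $\|\mu\|\le C\sqrt n$ if $s=s(g)$ with $g$ spread. This is a variant of an estimate in the cone sharpness proof of Kim and Pilanci (2024).

Pairing (6) with $g$ gives $\sum_i\mu_i|x_i^Tg|\le12n\sqrt d$. So after removing at most $d/4$ coordinates, $\mu$ has $\ell_1$ norm at most $Cn$. After also removing the $\lfloor d/4\rfloor$ largest remaining ones, it has Euclidean norm at most $C\sqrt n$. For the removed set $I$, (6) then gives $\|X_I^T(s\odot\mu)_I\|\le Cn$. Lemma A.2 yields $\|\mu_I\|\le C\sqrt n$, proving the claim.

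*Comparing two cones.* Let $s'$ be the sign vector of another cone. Put $u'=u(s')$, $z'=Xu'$ and $E=\{i:s_i\ne s_i'\}$. Outside $E$ we have $s_iz_i'\ge0$. By (6),
$$\begin{aligned}q(s')=\lambda^T(z')_+-\frac\beta2\|u'\|^2&\le\beta\,u(s)^Tu'-\frac\beta2\|u'\|^2+\sum_{i\in E}(|\lambda_i|+\mu_i)|z_i'|\\&\le q(s)+\|z'\|_\infty\sum_{i\in E}(|\lambda_i|+\mu_i).\end{aligned}\tag{7}$$

*A concave extension.* Call the sign vector $s$ of a cone *good* if $\|\mu(s)\|\le C_1\sqrt n$ and $\|Xu(s)\|_\infty\le C_1L$. For a suitable $C_1$, both $s(g)$ and $s(g')$ are good w.o.p., by the claim and Proposition 4.2. For $v\in\mathbb R^n$ define
$$F(v)=\min_{s\text{ good}}\Big[q(s)+C_1L\sum_i\big(|\lambda_i|+\mu_i(s)\big)\frac{1-s_iv_i}2\Big].$$
This function is concave and $(CL\sqrt n)$-Lipschitz, and it does not depend on $g$ or $g'$. By (7) it equals $q$ on good sign vectors. Proposition 4.3 gives $|q(s(g))-q(s(g'))|\le CL^3\sqrt n=C\Delta$. ∎

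**Proof of Proposition 4.5.** In this proof constants depend only on $c$. Let $T$ be the intersection of $\mathcal K_{g_1}$ with the unit ball, and let $h(\nu)=\max_{u\in T}\nu^TD_{g_1}Xu$. Write $\omega_k$ for the volume of the unit ball in $\mathbb R^k$. There are at most $2^n$ cones, so $\operatorname{vol}T\ge4^{-n}\omega_d$ with probability at least $1-2^{-n}$.

With overwhelming probability, $D_{g_1}$ has ones on a set $I$ of size $k=\lfloor d/4\rfloor$. The projection of $T$ onto the row space of $X_I$ has volume at least
$$4^{-n}\omega_d/\omega_{d-k}\ge4^{-n}2^{-d/2}\omega_k.$$
By Lemma A.2, $X_IT$ has at least the volume of a ball of radius $\sqrt d/C$. The inequalities of Jensen and Urysohn give $\mathbb E_yh(y)\ge\mathbb E_y\max_{u\in T}y_I^TX_Iu\ge n/C$.

The function $h$ is $\|X\|$-Lipschitz, so $h(y)\ge2\beta$ w.o.p. if $\ell_0$ is small. Dual feasibility gives $h(\lambda)\le\beta$. Therefore $\beta\le\|X\|\|\hat y\|\le9n\sum_ja_j$. ∎

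**Proof of Proposition 4.6.** Let $\lambda_0$ be the residual of the reference problem. A minimal solution has at most $n$ neurons, so it omits one of the $n+1$ reference vectors. Then $\lambda_0$ is also the residual of the other $n$, and the omitted vector has excess at most $0$. Apply Theorem 4.4, with a union bound over the choice of omitted vector and over $l\le P$. We obtain w.o.p.
$$e_{g_l}(\lambda_0)\le C\Delta\qquad\text{for all }l\le P.\tag{8}$$

Put $\psi_l=\lambda_0\odot s(g_l)$. By Proposition 4.2, $\|\lambda_0\|_\infty\le CL$. The linear case of Proposition 4.3, applied to $g_l$, gives w.o.p.
$$|\psi_l^T(y-\lambda_0)|,\quad|\psi_l^T\psi_{l'}|,\quad|\psi_l^T\phi_j(\lambda_0)|\ \le\ C\Delta\tag{9}$$
for all $l'\ne l$ and all blocks $j$ not belonging to $g_l$. If block $j$ belongs to $g_l$, then $\phi_j$ vanishes wherever $s(g_l)$ is negative, so
$$\psi_l^T\phi_j(\lambda_0)=\lambda_0^T\phi_j(\lambda_0)=2q_j(\lambda_0).\tag{10}$$

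Suppose an optimal solution uses $k$ patterns. By Proposition 4.5, $k\ge1$. Let $\psi$ be the average of their vectors $\psi_l$, so that $\|\psi\|^2\le4n/k+C\Delta$ by (9). Let $\nu=\lambda_0-t\psi$ with $0<t\le1/2$. For each block $j$ of these patterns, (8)–(10) and the Lipschitz bound on $\phi_j$ give
$$q_j(\nu)\le\Big(1-\frac{2t}k\Big)q_j(\lambda_0)+C\Delta+Ct^2\|\psi\|^2\le\frac\beta2-\frac{t\beta}k+\frac{Ct^2n}k+C\Delta.$$
Similarly, $G(\nu)\ge p_{\rm ref}-Ct^2n/k-C\Delta$. Insert both bounds in (2), and use $\ell/9\le\sum_ja_j\le C$:
$$p_P\ge p_{\rm ref}+\Big(\frac{\ell^2t}9-Ct^2\Big)\frac nk-C\Delta.$$
Choose $t$ to be a small constant. ∎

## D Proof of the Main Theorems

**Proof of Theorem 2.1.** Let $t=\log((2P+2)/\delta)$. A minimal solution has at most $n$ neurons, so we may assume $\tau:=\sqrt{t/n}\le1/(2B^3)$.

Each $\phi_j(\lambda)$ is $B^3$-Lipschitz in $\xi$. It has norm at most $B\sqrt n$, because $\|u_j(\lambda)\|\le1$. The map $\hat y$ is 1-Lipschitz with $\|\hat y\|\le\|y\|$, and $\|y\|\le(B+2)\sqrt n$ except with probability $e^{-n/2}\le e^{-t}$.

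Apply Proposition 3.2 to every $\phi_j$ and to $-\hat y$. With probability at least $1-\delta$, all the $\mathcal S(\phi_j)$ and $-\mathcal S(\hat y)$ are at most $C_B\sqrt{nt}$, and $\sum_ja_j\le C_B$. Proposition 3.1 finishes the proof. ∎

**Proof of Theorem 2.2.** For $P=1$ use Proposition 4.5. For $P\ge2$, let $\lambda^{(l)}$ be the residual with $g_l$ deleted. By Theorem 4.4 and a union bound, w.o.p.
$$e_g(\lambda^{(l)})\le e_{g_l}(\lambda^{(l)})+C\Delta$$
for every $l$ and every reference vector $g$.

Suppose an optimal solution uses $k<P$ patterns and omits $g_l$. Then $\lambda^{(l)}=\lambda$ and $e_{g_l}(\lambda)\le0$, so every reference vector has $e_g(\lambda)\le C\Delta$. Applying (2) to the reference problem at $\nu=\lambda$ gives $p_{\rm ref}\ge p_P-C\Delta$. Proposition 4.6 now yields $n/k\le C\Delta$. ∎

**Proof of Theorem 2.3.** All optimal values lie in $[0,\|y\|^2/2]$, so the exceptional events contribute $o(1)$ to their expectations. Proposition 4.6 with $k\le P$ gives
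$$\mathbb Ep_P-\mathbb Ep_{\rm ref}\ge n/(CP)-C\Delta.\tag{11}$$

For the reverse bound, consider $P+1$ Gaussian vectors, with residual $\lambda^+$ and an optimal solution. Let $b_l$ be its total weight on $g_l$. Let $\lambda^{(l)}$ be the residual without $g_l$, and put $e_l=e_{g_l}(\lambda^{(l)})$. If $e_l>0$, then strong concavity of $G$ and (2) give
$$\tfrac12\|\lambda^{(l)}-\lambda^+\|^2\le G(\lambda^{(l)})-G(\lambda^+)\le b_le_l.$$
Since $e_{g_l}(\lambda^+)\le0$, we also have $e_l\le C\sqrt n\,\|\lambda^{(l)}-\lambda^+\|$. Hence $e_l\le Cnb_l$, and $\sum_l(e_l)_+\le Cn$.

By exchangeability, for a fresh vector $g$ the mean of $(e_g(\lambda))_+$ on the event $\{\|X\|\le3\sqrt n,\ \|y\|\le2\sqrt n\}$ is at most $Cn/P$. Take $g$ to be the first reference vector. Theorem 4.4 and (2) for the reference problem give $p_P-p_{\rm ref}\le C(e_g(\lambda))_++C\Delta$ w.o.p. Thus
$$\mathbb Ep_P-\mathbb Ep_{\rm ref}\le Cn/P+C\Delta.\tag{12}$$

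For $\sqrt n\le P'\le n^r$, (11) and (12) give $|\mathbb Ep_{P'}-\mathbb Ep_{\rm ref}|\le C\Delta$. A small constant multiple of $y$ is dual feasible w.o.p., so $n/C\le\mathbb Ep_{P'}\le n/2$. Replace $p_{\rm ref}$ by $p_{P'}$ in (11) and (12), and divide by $\mathbb Ep_{P'}$. ∎

**Proof of Corollary 2.4.** We have $p_{P+1}<p_P$ exactly when every optimal solution of the larger problem uses $g_{P+1}$. The number of patterns used by every optimal solution is at most the number of neurons in a minimal one. By Theorem 2.1, and the bound $n$ on the event $\|X\|>3\sqrt n$, its mean is at most $C\sqrt{n\log2P}$. Exchangeability gives the first claim. The second follows from Theorem 2.2 applied to $P+1$ patterns. ∎

**Proof of Theorem 2.5.** By pruning, it suffices to treat a minimal solution, with $m$ neurons and weights $a$. Here $\nabla\phi_j=M_jJ$, so (3) reads $R_a-J=R_a\Phi\nabla a$. The symmetric matrix $R_a-J\preceq I$ therefore has rank at most $m$. Since $\lambda=R_ay$,
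$$m\ge\operatorname{tr}R_a-\operatorname{tr}J=\operatorname{tr}R_a-y^TR_ay+\mathcal S(\lambda)=2\big(\bar Q(a)-p_P\big)+\mathcal S(\lambda).$$
Given $X$, the Poincaré inequality bounds the variance of $p_P$ by $\mathbb E\|\lambda\|^2\le n$. Proposition 3.2 applied to $-\lambda$ gives $\mathcal S(\lambda)\ge-o(n)$ with probability $1-o(1)$. So with probability $1-o(1)$,
$$m\ge2\big(\min_b\bar Q(b)-\mathbb E_y\,p_P\big)-o(n),$$
and Proposition 3.3 gives $m\ge n/C$. ∎
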